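\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rev}{\mathrm{rev}}

\title{The VC Dimension of Spectral Clustering is $(1-o(1))\,n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering splits a data set in two by the signs of the second eigenvector of its Gaussian graph Laplacian. Shaham et al.\ (2018) proved that on $n$ points in $\R^d$, $d\ge3$, this rule has VC dimension at least $n/10$. We replace $1/10$ by the optimal constant $1$: for every $d\ge3$ the VC dimension lies between $n-O(n/\log n)$ and $n-1$. For $3\le d\le\sqrt n$ we shatter $n-O(n/(d\log n))$ points of an integer grid of polynomial side, and we prove that on this grid the error term has the right order. We also give a lower bound of $2n/3-1$ in the plane, and find the exact values $2$ for $d=1$ and $n-1$ for $d\ge n-1$. The main step shows that a few added points can make the eigenvector follow the sign of a prescribed exponential sum on all the other points.
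\end{abstract}

\section{Introduction}

Spectral clustering is one of the standard ways to partition unlabeled data \citep{luxburg}. In its simplest form it builds a graph from Gaussian affinities and thresholds the Laplacian eigenvector of the second smallest eigenvalue, the \emph{Fiedler vector}. The label of a point then depends on the whole data set. How freely the labels can vary determines how expressive a model must be in order to imitate the algorithm.

\citet{shaham} studied this question in their work on SpectralNet. They found $n/10$ points in $\R^3$ on which every labeling can be produced, once the other $9n/10$ points are suitably placed. Thus the VC dimension is at least $n/10$. Their result leaves open whether a constant fraction of the data must be spent to control the rest, and what happens in fewer than three dimensions.

In this work we show that a vanishing fraction is enough. Already in $\R^3$, placing $O(n/\log n)$ points gives arbitrary labels to all the others, so the VC dimension is asymptotic to $n$ in every dimension covered by the earlier theorem. Each added point controls about $d\log n$ labels, up to a constant factor. We show that this rate is optimal when the controlled points have integer coordinates of $O(\log n)$ bits, even though the added points and the bandwidth are arbitrary reals. Finally, we prove that linear growth begins in dimension two.

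\section{Related work}

The closest result is Theorem~4.1 of \citet{shaham}, and we know of no later improvement of it. Its proof joins the points of each label by chains of added points, keeps the two resulting sets apart, and shrinks the bandwidth until the eigenvector is almost constant on each set. \citet{hofmeyr} relates spectral clustering to maximum margin clustering through similar separation estimates. We work in the opposite regime, with all the shattered points in one tight group.

Sign patterns of Fiedler vectors have also been studied for abstract graphs. \citet{kim} consider unbalanced patterns, and \citet{lin} characterize the Fiedler vectors of a tree whose edge weights are free. In our problem the weights come from Euclidean positions, nearly all of which are fixed before the labeling is known.

The combinatorial part of our construction comes from lower bounds for $\epsilon$-nets. Lemma~\ref{lem:switch} is a version of the rectangle construction of \citet{pach}, and the use of independent copies in several coordinates follows \citet{kupavskii}. \citet{csikos} used these ideas to prove that unions of $k$ half-spaces have VC dimension $\Omega(dk\log k)$ for $d\ge4$, a bound that \citet{anthony} applies to nearest-prototype rules. In $\R^3$ such unions have VC dimension only $O(k)$ (see the discussion in \citealp{csikos}), so we use signed exponential sums and a different lifting. Our main task is to realize these sums by a Laplacian eigenvector.

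Our upper bound counts sign patterns of polynomials, in the manner of \citet{warren} and \citet{goldberg}. Turning exponentials of integer inputs into monomials is an idea of \citet{bartlett}.

\section{Steering the Fiedler vector}\label{sec:method}

This section fixes the setting and describes our construction informally. Let $X\subset\R^d$ consist of $n\ge3$ distinct points, let $\sigma>0$, and put
\[
W_{x,x'}=\exp\Big(-\frac{\|x-x'\|^2}{2\sigma^2}\Big),\qquad D_{x,x}=\sum_{x'\in X}W_{x,x'},\qquad L=D-W,
\]
where $D$ is diagonal. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. When $\lambda_2$ is simple, we call each of its eigenvectors $v$, of either orientation, a Fiedler vector. It labels $x\in X$ by $+1$ if $v(x)>0$ and by $-1$ otherwise. Let $\mathcal F_{n,d}$ be the class of all these classifiers, as $X$, $\sigma$ and $v$ vary.

As in \citet{shaham}, a set $\tilde X$ is \emph{shattered} if each of its labelings is the restriction of a member of $\mathcal F_{n,d}$ defined on some $X\supseteq\tilde X$. We refer to the points of $\tilde X$ as \emph{test points}. The VC dimension $V(n,d)$ is the largest size of a shattered set. Requiring $\lambda_2$ to be simple ensures that our lower bounds do not exploit a choice within an eigenspace. Since $\sigma$ can be rescaled, a similar copy of a shattered set is shattered.

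\subsection{From eigenvectors to potentials}

Regard the affinities on a set $Y$ as electrical conductances, and put two groups of points far away on opposite sides of $Y$. The Fiedler vector has opposite signs on the two groups, so one drives current into $Y$ and the other draws it out. When their distances are balanced, the eigenvector is nearly zero on $Y$, and its first-order term there is the potential of this current. A finer adjustment of the same balance sets the additive constant of the potential.

\subsection{From potentials to exponential sums}

Let $Y$ contain test points $\varepsilon\xi_i$ and \emph{sites} $\zeta_j/\varepsilon$, with $\varepsilon$ small and $\sigma=1$. The affinity between a test point and a site is close to $e^{\ip{\xi_i}{\zeta_j}}$ times a factor that depends only on the site. Prescribing the potentials of the sites therefore imprints a function
\[
F(\xi)=\sum_{j=1}^k c_je^{\ip{\xi}{\zeta_j}}
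\]
on the test points. We can prescribe them if every site is an extreme point of $Y$ as seen from both far groups, because each site can then be fed by a far point of its own. This takes $2k+2$ added points, however many test points there are.

\section{Theoretical analysis}\label{sec:analysis}

Our main result determines $V(n,d)$ asymptotically for all $d\ge3$.

\begin{theorem}\label{thm:main}
For $3\le d\le n$,
\[
n-\frac{144\,n}{d\log_2(2n/d)}\;\le\;V(n,d)\;\le\;n-1 .
\]
The lower bound is witnessed by a subset of $\{0,\dots,n^{10}\}^d$. In particular $V(n,d)=(1-o(1))\,n$, uniformly over all $d\ge3$.
\end{theorem}

All three theorems of this section are proved in Appendix~\ref{app:proofs}. For Theorem~\ref{thm:main}, Section~\ref{sec:method} leaves the task of shattering $\Omega(dk\log k)$ points by sums with $k$ terms. For $d=3$, we encode a point $(u,h)$ of the plane as the site $(u,u^2-1,\theta h)$. When $\theta$ is small the sites lie near a parabola, and each is extreme from both sides. A test point encodes a center in the plane and the aspect ratio of an ellipse, and $F$ reports the sign of the site nearest to that center in that elliptical distance. There are about $\log k$ aspect ratios, with $\Omega(k)$ centers for each. A switching network positions the sites so that all these queries receive their prescribed answers.

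The next theorem limits how many labels an added point can control.

\begin{theorem}\label{thm:grid}
For $d,N\ge1$, every subset of $\{0,\dots,N\}^d$ shattered by $\mathcal F_{n,d}$ has size at most
\[
n-\frac{n}{25\,d\log_2(14dnN)} .
\]
Hence, for $3\le d\le\sqrt n$, the largest shattered subset of $\{0,\dots,n^{10}\}^d$ has size $n-\Theta\big(n/(d\log n)\big)$.
\end{theorem}

Only the test points are restricted to the grid in this statement. Our last theorem treats the remaining dimensions, and gives a bound that is useful for small $n$.

\begin{theorem}\label{thm:dims}
Let $n\ge3$.
\begin{enumerate}
\item If $d\ge2$, then $V(n,d)\ge n-1-\big\lceil\frac{n-2}{d+1}\big\rceil$. In particular, $V(n,2)\ge\frac23n-1$.
\item If $d\ge n-1$, then $V(n,d)=n-1$.
\item $V(n,1)=2$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:main} and in part~1 of Theorem~\ref{thm:dims}, one bandwidth serves all labelings. These two results also hold for the normalized Laplacian $I-D^{-1/2}WD^{-1/2}$.

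The argument of \citet[Corollary~4.2]{shaham} converts these bounds into bounds on network size.

\begin{corollary}\leavevmode
\begin{enumerate}
\item A sigmoid architecture with $N_w$ weights and $N_u$ units that can represent every member of $\mathcal F_{n,2}$ has $N_w^2N_u^2=\Omega(n)$.
\item Suppose that each network in a family is specified by $b$ bits, and that every member of $\mathcal F_{n,3}$ agrees with one of these networks on those of its data points that lie in $\{0,\dots,n^{10}\}^3$. Then $b\ge n-48n/\log_2(2n/3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case the architecture shatters $V(n,2)$ points, and its VC dimension is $O(N_w^2N_u^2)$ \citep{karpinski}. In the second case at most $2^b$ networks realize all labelings of the set in Theorem~\ref{thm:main}.
\end{proof}

These are worst-case statements about thresholding the exact eigenvector at zero. In our main construction its entries on the test points are very small. We make no claim that the labels survive noise, or rounding by $k$-means.

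\section{Conclusions}

We have shown that spectral clustering of $n$ points has VC dimension $(1-o(1))n$ from dimension three on, at least $2n/3-1$ in the plane, and $2$ on the line. For test points on a polynomial grid and $3\le d\le\sqrt n$, we also found the order of the second term. Two questions remain open: whether $V(n,2)/n$ tends to $1$, and whether test points with unrestricted real coordinates allow a smaller second term.

\appendix

\section{Section~\ref{sec:analysis} proofs}\label{app:proofs}

\subsection{Preliminaries}

All constructions use $\sigma=1$. We write $J$ for the all-ones matrix, $e_d$ for the last coordinate vector, and $L_Y$ for the Laplacian of the weighted graph induced on $Y$. To treat both Laplacians at once we consider $Lv=\lambda Mv$, with $M=I$ or $M=D$. In the second case $D^{1/2}v$ is an eigenvector of the normalized Laplacian and has the same signs as $v$.

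\begin{lemma}\label{lem:blocks}
Let $P,Y,Q$ be disjoint nonempty finite sets, and let $f^+,f^-$ be probability vectors on $Y$. Let $W=W(R,s)$ be a symmetric matrix on $P\cup Y\cup Q$ with positive entries and unit diagonal, continuous in $s$. Put $\eta=e^{-R^2/2}$. Suppose that as $R\to\infty$, uniformly for $s$ in compact subsets of $(0,\infty)$:
\begin{enumerate}
\item[(i)] $W$ tends to a matrix $W^0$ that is independent of $s$ and positive on $Y\times Y$;
\item[(ii)] $W_{z,z'}/\eta$ tends to $\infty$ on $P\times P$ and on $Q\times Q$, and to $0$ on $P\times Q$;
\item[(iii)] $\sum_{p\in P}W_{p,y}/\eta\to f^+(y)$ and $\sum_{q\in Q}W_{q,y}/\eta\to sf^-(y)$ for all $y\in Y$.
\end{enumerate}
Let $L^0_Y$ be the Laplacian of $W^0$ on $Y$, and let $\phi$ be any solution of $L^0_Y\phi=f^+-f^-$. Then for all large $R$ one can choose $s=s(R)$ so that $\lambda_2$ is simple and has an eigenvector $v$ with $v|_Y/\eta\to\phi$.
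\end{lemma}

\begin{proof}
\emph{The reduced problem.} Let $\mu_P,\mu_Y,\mu_Q$ be the limits of the traces of $M$ on the three blocks. For a vector with constant values $a,b,c$ on $P,Y,Q$, the quadratic forms of $L/\eta$ and $M$ tend to
\[
E_s=(a-b)^2+s(c-b)^2\qquad\text{and}\qquad \mu_Pa^2+\mu_Yb^2+\mu_Qc^2 .
\]
The eigenvalue equations of this pair are
\begin{equation}\label{eq:reduced}
a-b=\gamma\mu_Pa,\qquad (b-a)+s(b-c)=\gamma\mu_Yb,\qquad s(c-b)=\gamma\mu_Qc .
\end{equation}
Here $a=0$ forces $b=c=0$. So the eigenvalues are simple, $0=\gamma_1<\gamma_2<\gamma_3$, and the second eigenvector can be written as $(1,b(s),c(s))$, continuously in $s$.

By interlacing with the subspace $b=0$, the number $\gamma_2$ lies between $1/\mu_P$ and $s/\mu_Q$. Put $s_*=\mu_Q/\mu_P$. Since $b(s)=1-\gamma_2\mu_P$, we have $b(s)\ge0$ for $s\le s_*$ and $b(s)\le0$ for $s\ge s_*$. If $b(s)=0$, the three equations give in turn $\gamma_2=1/\mu_P$, $c(s)=-1/s$ and $\gamma_2=s/\mu_Q$. Thus $s_*$ is the only zero of $b$, the sign of $b$ changes there, and $c(s_*)=-1/s_*$.

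\emph{Convergence.} Take any sequence with $R\to\infty$ and with $s$ converging in $\mathcal I=[s_*/2,2s_*]$. Let $v^1,v^2,v^3$ be $M$-orthonormal eigenvectors for $\lambda_1,\lambda_2,\lambda_3$. The min--max principle, applied to the vectors constant on blocks, gives $\lambda_3=O(\eta)$. Pass to a subsequence on which $v^i$ and $\lambda_i/\eta$ converge for $i\le3$. For $z,z'$ in one block,
\[
W_{z,z'}\big(v^i(z)-v^i(z')\big)^2\le (v^i)^TLv^i=O(\eta),\qquad W_{z,z'}/\eta\to\infty ,
\]
so the limits of the $v^i$ are constant on blocks. If $\psi$ is constant on blocks, only edges between blocks contribute to $\psi^TLv^i$. By (ii) and (iii) we may therefore pass to the limit in
\[
\psi^TLv^i/\eta=(\lambda_i/\eta)\,\psi^TMv^i .
\]
The three limits are then orthonormal solutions of \eqref{eq:reduced}, and hence $\lambda_i/\eta\to\gamma_i$ for $i\le3$.

The sequence was arbitrary. Consequently, for all large $R$ and all $s\in\mathcal I$, the eigenvalue $\lambda_2$ is simple, and its eigenvector $v$ can be normalized to equal $1$ at a fixed element of $P$. This $v$ is continuous in $s$ and tends, uniformly on $\mathcal I$, to the vector with block values $(1,b(s),c(s))$.

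\emph{The choice of $s$.} Fix $y_0\in Y$. For large $R$, the function $v(y_0)-\eta\phi(y_0)$ has opposite signs at the two ends of $\mathcal I$. Let $s(R)$ be one of its zeros. Then $b(s(R))\to0$, so $s(R)\to s_*$, and $v$ tends to $1$, $0$ and $-1/s_*$ on $P$, $Y$ and $Q$. The eigenvalue equation at $y\in Y$ reads
\[
(L_Yv|_Y)(y)=\lambda_2M_{y,y}v(y)+\sum_{z\in P\cup Q}W_{z,y}\big(v(z)-v(y)\big).
\]
After division by $\eta$, the right side tends to $f^+(y)-f^-(y)$. The linear maps $\psi\mapsto(L_Y\psi,\psi(y_0))$ converge to an injective map by (i), and their values at $v|_Y/\eta-\phi$ tend to zero. Hence $v|_Y/\eta\to\phi$.
\end{proof}

\begin{definition}[Two-sided point]
A nonzero vector is \emph{upward} if its angle with $e_d$ is less than $30^\circ$, and \emph{downward} if its negative is upward. A point of a finite set $Y\subset\R^d$ is \emph{two-sided in $Y$} if it is the unique maximizer of $\ip{\nu}{\cdot}$ on $Y$ for some upward $\nu$, and also for some downward $\nu$.
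\end{definition}

Two upward unit vectors are at distance less than $1$, and so are two downward ones. An upward and a downward unit vector are at distance more than $1$.

\begin{lemma}\label{lem:potential}
Let $Y\subset\R^d$ be finite, and let $Z\subseteq Y$ consist of at least two points, all two-sided in $Y$. Suppose that $\phi:Y\to\R$ satisfies $L_Y\phi=0$ on $Y\setminus Z$. Then one can add exactly $|Z|$ points to $Y$ so that the resulting set has a Fiedler vector $v$ with $v(y)\phi(y)>0$ whenever $\phi(y)\ne0$.
\end{lemma}

\begin{proof}
Proper principal submatrices of $L_Y$ are positive definite. So every function on $Z$ has a unique extension with $L_Y\phi=0$ on $Y\setminus Z$, and this extension is linear in $\phi|_Z$. Put $g=L_Y\phi$. For $z\in Z$, the value $g(z)$ is a nonzero linear function of $\phi|_Z$: when $\phi|_Z$ is the indicator of $z$, it equals $\phi^TL_Y\phi>0$. After a perturbation of $\phi|_Z$ small enough to preserve all nonzero signs of $\phi$, we may assume that $g$ has no zero on $Z$. The entries of $g$ sum to zero. Multiplying $\phi$ by a positive number, we may assume that the positive and negative parts $f^+,f^-$ of $g$ are probability vectors.

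For $z\in Z$ choose a unit vector $\nu_z$ for which $z$ is the unique maximizer on $Y$, upward if $g(z)>0$ and downward if $g(z)<0$. These vectors are necessarily distinct. Add the points $z+r_z\nu_z$, where $r_z>0$ is given by
\[
r_z^2=\begin{cases}R^2-2\ln f^+(z),&g(z)>0,\\ R^2-2\ln\big(sf^-(z)\big),&g(z)<0.\end{cases}
\]
The points of the first kind form $P$, and those of the second kind form $Q$.

The affinity of $z+r_z\nu_z$ to $z$ is $\eta f^+(z)$ or $\eta sf^-(z)$, respectively. Its affinity to any other $y\in Y$ is $o(\eta)$, because
\[
\|z+r_z\nu_z-y\|^2-r_z^2\ge2r_z\ip{\nu_z}{z-y}\to\infty .
\]
This is condition (iii) of Lemma~\ref{lem:blocks}. Two added points are at distance $R\|\nu_z-\nu_{z'}\|+O(1)$. This gives (i) and (ii), and shows that all points are distinct for large $R$. Apply Lemma~\ref{lem:blocks} and take $R$ large.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $k\ge1$, and let $0,\zeta_1,\dots,\zeta_k\in\R^d$ be distinct points, each two-sided in the set that they form. Let $\xi_1,\dots,\xi_m$ be distinct points at which the real function $F(\xi)=\sum_{j=1}^kc_je^{\ip{\xi}{\zeta_j}}$ does not vanish. For every sufficiently small $\varepsilon>0$, one can add exactly $2k+2$ points to $\{\varepsilon\xi_1,\dots,\varepsilon\xi_m\}$ so that the resulting set has a Fiedler vector $v$ with $v(\varepsilon\xi_i)F(\xi_i)>0$ for all $i$.
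\end{lemma}

\begin{proof}
Both vectors $\nu$ that make $0$ two-sided satisfy $\ip{\nu}{\zeta_1}<0$. Fix $\xi_0=-K\zeta_1$, with $K$ so large that $\ip{\nu}{\xi_0}>\ip{\nu}{\xi_i}$ for both vectors and all $i\ge1$. Put
\[
x_i=\varepsilon\xi_i\quad(1\le i\le m),\qquad z_0=\varepsilon\xi_0,\qquad z_j=\zeta_j/\varepsilon\quad(1\le j\le k).
\]
Let $Z=\{z_0,\dots,z_k\}$ and $Y=Z\cup\{x_1,\dots,x_m\}$. For small $\varepsilon$ these points are distinct, and every point of $Z$ is two-sided in $Y$, by the same vectors as before. Set
\[
\phi(z_0)=-\frac1{m+1}\sum_{i=1}^mF(\xi_i),\qquad \phi(z_j)=c_je^{\|z_j\|^2/2}\quad(1\le j\le k),
\]
and extend $\phi$ to $Y$ by requiring $(L_Y\phi)(x_i)=0$. These equations are
\[
\Big(\sum_{y\in Y\setminus\{x_i\}}W_{x_i,y}\Big)\phi(x_i)-\sum_{i'\ne i}W_{x_i,x_{i'}}\phi(x_{i'})
=W_{x_i,z_0}\phi(z_0)+e^{-\|x_i\|^2/2}F(\xi_i).
\]
As $\varepsilon\to0$, their $m\times m$ matrix tends to the invertible matrix $(m+1)I-J$, and their right side tends to $\phi(z_0)+F(\xi_i)$. It follows that $\phi(x_i)\to F(\xi_i)/(m+1)$. For each small $\varepsilon$, Lemma~\ref{lem:potential} now completes the construction with $k+1$ further points.
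\end{proof}

It remains to find sums with few terms that shatter many points. Fix $\ell\ge1$. A \emph{switch} is a triple $\omega=(i,\alpha,\beta)$ with $1\le i\le\ell$, $\alpha\in\{0,1\}^{i-1}$ and $\beta\in\{0,1\}^{\ell-i}$. There are $\ell2^{\ell-1}$ switches. A pair $(a,b)$ of binary words of length $\ell$ \emph{matches} $\omega$ if $a$ begins with $\alpha0$ and $b$ ends with $0\beta$. The next lemma is the form in which we need the construction of \citet{pach}.

\begin{lemma}\label{lem:switch}
For every labeling $\chi$ of the switches by $\pm1$ there is a permutation $\pi_\chi$ of $\{0,1\}^\ell$ such that a switch $\omega$ is matched by some pair $(\pi_\chi(b),b)$ if and only if $\chi(\omega)=+1$.
\end{lemma}

\begin{proof}
Let $T_i$ act on a word $\alpha x\beta$, with $x$ in position $i$, by flipping $x$ if $\chi(i,\alpha,\beta)=-1$ and doing nothing otherwise. Each $T_i$ is an involution. Put $\pi_\chi=T_\ell\circ\dots\circ T_1$. If $a=\pi_\chi(b)$, the word to which $T_i$ is applied is $a_1\cdots a_{i-1}b_i\cdots b_\ell$. So $(a,b)$ matches $(i,\alpha,\beta)$ exactly when this word is $\alpha0\beta$ and $T_i$ fixes it. The first condition holds for exactly one $b$, since $T_{i-1}\circ\dots\circ T_1$ is a bijection. The second says that $\chi(i,\alpha,\beta)=+1$.
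\end{proof}

\begin{lemma}\label{lem:shatter}
Let $d\ge3$, $r=\lfloor(d-1)/2\rfloor$ and $\ell\ge1$. There is a set $\Xi\subset\R^d$ of $r\ell2^{\ell-1}$ points, with coordinates in $64^{-\ell}\mathbb Z\cap[-16^{\ell+2},16^{\ell+2}]$, such that every labeling of $\Xi$ is the sign of a sum $F$ that satisfies the hypotheses of Lemma~\ref{lem:sum} with $k=2^{\ell+1}$.
\end{lemma}

\begin{proof}
For a finite binary word $w$, let $[w]=\sum_jw_j4^{-j}\in[0,1/3)$, and let $w^{\rev}$ be its reversal. If $w'$ has length $i$ and $w$ has length at least $i$, summing a geometric series gives
\begin{equation}\label{eq:digits}
4^i\,\big|[w]-[w']\big|\quad
\begin{cases}<1/3&\text{if $w$ begins with $w'$,}\\ >2/3&\text{otherwise.}\end{cases}
\end{equation}

\emph{Test points.} Put $\theta=16^{-\ell-2}$. For a switch $\omega=(i,\alpha,\beta)$ define
\[
u_\omega=[\alpha0],\qquad h_\omega=[(0\beta)^{\rev}],\qquad\kappa_\omega=16^{2i-\ell-1}.
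\]
For $1\le\rho\le r$, let $\xi_{\rho,\omega}$ have the entries
\[
2\kappa_\omega u_\omega,\qquad-\kappa_\omega,\qquad2h_\omega/\theta
\]
in positions $2\rho-1$, $2\rho$ and $d$, and zeros elsewhere. These entries determine $\rho$ and $\omega$, and they lie in the stated range. Let $\Xi$ be the set of all these points.

\emph{Sites.} A labeling of $\Xi$ amounts to $r$ labelings $\chi_1,\dots,\chi_r$ of the switches. Index the sites by $j=(b,\delta)\in\{0,1\}^\ell\times\{0,1\}$, and put
\[
\tau_j=(-1)^\delta,\qquad h_j=[b^{\rev}],\qquad u_{j,\rho}=[\pi_{\tau_j\chi_\rho}(b)\,\delta],
\]
where $\delta$ is appended as digit number $\ell+1$. Let $\zeta_j$ have the entries $u_{j,\rho}$ and $u_{j,\rho}^2-1$ in positions $2\rho-1$ and $2\rho$, for every $\rho$, and the entry $\theta h_j$ in position $d$. If $d$ is even, its remaining entry is zero.

\emph{Two-sidedness.} The numbers $u_{j,1}$ are distinct multiples of $4^{-\ell-1}$. For $\nu=(2u_{j,1},-1,0,\dots,0,\pm3)$ and $j'\ne j$, we therefore have
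\begin{align*}
\ip{\nu}{\zeta_j-\zeta_{j'}}&=(u_{j,1}-u_{j',1})^2\pm3\theta(h_j-h_{j'})\ge16^{-\ell-1}-\theta>0,\\
\ip{\nu}{\zeta_j}&=1+u_{j,1}^2\pm3\theta h_j>0 .
\end{align*}
For $\nu=(0,1,0,\dots,0,\pm3)$ we have $\ip{\nu}{\zeta_j}\le\frac19-1+\theta<0$ for all $j$. The angle between any of these vectors and the corresponding $\pm e_d$ has tangent at most $\sqrt{13}/9<\tan30^\circ$. Hence $0$ and the $\zeta_j$ are distinct and two-sided.

\emph{Signs.} Fix $\xi=\xi_{\rho,\omega}$ with $\omega=(i,\alpha,\beta)$. Completing squares gives
\[
\ip{\xi}{\zeta_j}-h_j^2=C_\omega-16^{i-\ell-1}q_j ,
\]
where $C_\omega=\kappa_\omega(1+u_\omega^2)+h_\omega^2$ is independent of $j$, and
\[
q_j=16^i(u_{j,\rho}-u_\omega)^2+16^{\ell+1-i}(h_j-h_\omega)^2 .
\]
By \eqref{eq:digits}, $q_j<2/9$ if $(\pi_{\tau_j\chi_\rho}(b),b)$ matches $\omega$, and $q_j>4/9$ otherwise. Apply Lemma~\ref{lem:switch} to $\chi_\rho$ and to $-\chi_\rho$. It shows that some index $j$ gives a match, and that every such index has $\tau_j=\chi_\rho(\omega)$. For large $t$ the matching terms dominate
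\[
F(\xi)=\sum_j\tau_j\,e^{-th_j^2}\,e^{\ip{\xi}{t\zeta_j}},
\]
so $F(\xi)\chi_\rho(\omega)>0$. One $t$ serves all points of $\Xi$, and dilation by $t$ preserves two-sidedness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
A Fiedler vector is $M$-orthogonal to the constants, so it cannot be positive at all $n$ points. Hence $V(n,d)\le n-1$ for every $d$.

Let $r=\lfloor(d-1)/2\rfloor$, so that $d/4\le r<d/2$. Let $\ell$ be the least positive integer with $r\ell2^{\ell-1}\ge n$. Then $\ell\ge2$, and
\[
r(\ell-1)2^{\ell-2}<n,\qquad 2n/d\le n/r\le\ell2^{\ell-1}\le4^{\ell-1}.
\]
Put $m=n-2^{\ell+2}-2$. These inequalities give
\[
n-m\le\frac98\,2^{\ell+2}<\frac{18n}{r(\ell-1)}\le\frac{144n}{d\log_2(2n/d)} .
\]
If $m\le0$ there is nothing to prove. Otherwise choose $m$ points $\xi_1,\dots,\xi_m$ of the set $\Xi$ from Lemma~\ref{lem:shatter}. For each of their $2^m$ labelings, Lemma~\ref{lem:sum} applies with $k=2^{\ell+1}$ and all sufficiently small $\varepsilon$. Choose one $\varepsilon$ that works for every labeling. Each resulting data set has exactly $m+2k+2=n$ points, so $\{\varepsilon\xi_1,\dots,\varepsilon\xi_m\}$ is shattered.

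The similar copy $\{64^\ell\xi_i\}$ has integer coordinates of absolute value at most $2^{10\ell+8}$. Since $2^{\ell+2}\le n$, a translate of it lies in $\{0,\dots,n^{10}\}^d$. Finally, $V(n,d)\ge V(n,3)$ for all $d\ge3$, which gives the uniform asymptotic statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

We use the following consequence of Warren's theorem \citep{warren,goldberg}: if $q\ge p$, then $q$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(8e\Delta q/p)^p$ sign vectors in $\{-1,0,1\}^q$. Together with the trivial bound $3^q$, this gives the bound $(8e\Delta n)^p$ for every $q\le n$.

\begin{proof}
Let $\tilde X\subseteq\{0,\dots,N\}^d$ be shattered, and put $m=|\tilde X|$, $k=n-m\ge1$ and $B=14dnN$. Consider a labeling, realized by $X$, $\sigma$ and $v$. Since $\lambda_3>\lambda_2$, interlacing shows that the principal submatrix of $L-\lambda_2I$ on $\tilde X$ has rank at least $m-2$. A symmetric matrix has a nonsingular principal submatrix whose order is its rank. So there is $U\subseteq\tilde X$ with $|U|\ge m-2$ on which the principal submatrix $A$ of $L-\lambda_2I$ is nonsingular. There are at most $n^2$ choices of $U$, and at most $4$ labelings of $\tilde X\setminus U$.

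Fix a nonempty $U$. We count the sign vectors that $v|_U$ can have when $A$ is nonsingular. List $X\setminus U$ as $z_1,\dots,z_{k'}$, where $k'=n-|U|\le k+2$, and regard
\[
\lambda_2,\qquad t=e^{-1/(2\sigma^2)},\qquad v(z_j),\qquad a_j=e^{-\|z_j\|^2/(2\sigma^2)},\qquad b_{j,l}=e^{z_{j,l}/\sigma^2}\quad(1\le l\le d)
\]
as $p=(d+2)k'+2$ real variables. For $x,x'\in U$,
\[
W_{x,x'}=t^{\|x-x'\|^2},\qquad W_{x,z_j}=t^{\|x\|^2}a_j\prod_{l=1}^db_{j,l}^{\,x_l}.
\]
The eigenvalue equations on $U$ say that $Av|_U=g$, where $g(x)=\sum_jW_{x,z_j}v(z_j)$. The entries of $A$ and $g$ are polynomials in our variables. They depend only on $U$ and have degree at most $dN^2+dN+2\le4dN^2$. By Cramer's rule, $v(x)$ has the sign of
\[
\det(A)\cdot\big(\operatorname{adj}(A)\,g\big)(x),
\]
a polynomial of degree at most $8ndN^2$. So there are at most $(64e\,n^2dN^2)^p\le B^{2p}$ sign vectors. This bound is trivial for empty $U$.

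Now $p+1\le(d+2)(k+3)\le12dk$ and $4n^2\le B^2$. Summing over $U$ gives $2^m\le B^{24dk}$, and hence $n=m+k\le25dk\log_2B$. This is the first assertion. For the second, combine it with Theorem~\ref{thm:main}: when $d\le\sqrt n$ and $N=n^{10}$, both $\log_2B$ and $\log_2(2n/d)$ are $\Theta(\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dims}}

\begin{proof}[Proof of part 1]
Put $k=\lceil(n-2)/(d+1)\rceil$ and $m=n-2-k$, so that $0\le m\le dk$. We shatter $m+1$ points by adding $k+1$.

We begin with the standard way of shattering $dk$ points by $k$ half-spaces. Choose distinct upward unit vectors $\nu^0_1,\dots,\nu^0_k$. In each hyperplane $\ip{\nu^0_j}{\cdot}=1$ choose $d$ affinely independent points, so close to $\nu^0_j$ that they satisfy $\ip{\nu^0_{j'}}{\cdot}<1$ for all $j'\ne j$. Keep $m$ of these $dk$ points, and call them $\xi_1,\dots,\xi_m$. An arbitrarily small affine perturbation of $\ip{\nu^0_j}{\cdot}-1$ takes any prescribed signs on the $j$th group, and stays negative on the others. So for each labeling $\chi$ there are functions $A_j=\ip{\nu_j}{\cdot}+b_j$, with distinct upward unit vectors $\nu_j$, such that $\chi_i\max_jA_j(\xi_i)>0$ for all $i$.

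Multiply all $\xi_i$ and $b_j$ by one large factor, the same for every labeling. Then $G=\sum_je^{A_j}$ satisfies $G(\xi_i)>2$ if $\chi_i=+1$, and $G(\xi_i)<1$ if $\chi_i=-1$. Let $\xi_0=-Ke_d$, and define probability vectors on $\{0,\dots,m\}$ by
\[
f^+_i=G(\xi_i)/S,\qquad f^-_i=e^{-\ip{e_d}{\xi_i}}/S',
\]
where $S$ and $S'$ are the normalizing sums. As $K\to\infty$, we have $G(\xi_0)\to0$ and $S'\to\infty$, while $S$ stays bounded. Fix $K$ so large that $\xi_0$ is a new point and, for every labeling, $G(\xi_0)<1$ and $Sf_i^-<1$ for all $i\ge1$. The vector
\[
\phi_i=\frac{G(\xi_i)-1-Sf_i^-}{(m+1)S}\qquad(0\le i\le m)
\]
then has $\phi_0<0$ and $\chi_i\phi_i>0$ for $i\ge1$. It satisfies $\big((m+1)I-J\big)\phi=f^+-f^-$.

Take $Y=\{\xi_0/R,\dots,\xi_m/R\}$, $P=\{p_1,\dots,p_k\}$ and $Q=\{q\}$, where
\[
p_j=\sqrt{R^2-2b_j+2\ln S}\;\nu_j,\qquad q=-\sqrt{R^2+2\ln(S'/s)}\;e_d .
\]
As $R\to\infty$, the affinities within $Y$ tend to $1$, so $L_Y^0=(m+1)I-J$. Moreover,
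\[
W_{p_j,\xi_i/R}/\eta\to e^{A_j(\xi_i)}/S,\qquad W_{q,\xi_i/R}/\eta\to sf_i^- .
\]
The distances among the added points behave as in Lemma~\ref{lem:potential}. Thus Lemma~\ref{lem:blocks} applies, and one large $R$ serves all labelings. This realizes, with nonzero entries, every labeling of $Y$ that is negative at $\xi_0/R$. Replacing $v$ by $-v$ realizes the others.
\end{proof}

\begin{proof}[Proof of part 2]
The upper bound was proved above, so it suffices to shatter $n-1$ points in $\R^{n-1}$. Let $x_0,\dots,x_{n-1}$ be the vertices of a regular simplex, with common affinity $w$, and let $\chi$ label $x_1,\dots,x_{n-1}$. We realize $\chi$ with nonzero entries, so after a change of sign we may assume that some $\chi_{i_0}=-1$.

The vectors $x_0-x_i$ are linearly independent. By the inverse function theorem, for small $\delta>0$ we can move $x_0$ so that $W_{x_0,x_i}=w+\delta\chi_i$ for all $i\ge1$. Then
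\[
L=w(nI-J)+\delta H,\qquad v^THv=\sum_{i\ge1}\chi_i(v_i-v_0)^2,
\]
with $H$ symmetric. The vector with $v_{i_0}=1$, $v_0=-t$ and zeros elsewhere has Rayleigh quotient $-1-2t+O(t^2)$ for $H$. So the least eigenvalue $\mu$ of $H$ is less than $-1$. Its eigenvectors satisfy $\chi_i(v_i-v_0)=\mu v_i$, that is,
\[
v_i=\frac{\chi_i}{\chi_i-\mu}\,v_0\qquad(i\ge1).
\]
Hence $\mu$ is simple, and the choice $v_0=1$ gives the signs $\chi$. Since $H$ annihilates the constants, $v$ is orthogonal to them. On their orthogonal complement $L=nwI+\delta H$, so $v$ is a Fiedler vector.
\end{proof}

\begin{proof}[Proof of part 3]
For points in increasing order on a line, the entries of each row of $W$ decrease away from the diagonal. \citet{atkins} prove that the Laplacian of any symmetric matrix with this property has a monotone eigenvector for $\lambda_2$. As $\lambda_2$ is simple, every Fiedler vector is monotone. Three points in increasing order therefore never receive the labels $+1,-1,+1$, and $V(n,1)\le2$.

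Conversely, put $n-1$ coincident points at $0$ and one point at $1$, and let $w=e^{-1/2}$. The nonzero eigenvalues of $L$ are $nw$, with eigenvector $(1,\dots,1,1-n)$, and the larger value $n-1+w$, with multiplicity $n-2$. Separating the coincident points slightly preserves the simplicity of $\lambda_2$ and the signs of its eigenvector. Some pair of points then has the signs $(+,+)$, and some pair has $(+,-)$. Any ordered pair of distinct reals is similar to any other, so with both orientations of $v$ we obtain all four labelings of a fixed pair.
\end{proof}

\end{document}
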